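\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref,cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\crefname{conjecture}{Conjecture}{Conjectures}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{{x^\ast}}
\newcommand{\s}{\sigma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\FN}{FN}

\title{Separating Noise from Corruption:\\ A $\sqrt n$ Row-wise Error Horizon and a Nearly Matching Low-Degree Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

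\begin{document}
\maketitle

\begin{abstract}
Suppose the right-hand side of an $m\times n$ linear system contains noise of size at most $\tau$ and large corruptions at random locations, at a fixed rate below $1/2$. We ask how far the corruptions must exceed the noise before the corrupted equations can be identified. For every matrix, a gap of $6\tau$ suffices, up to $O(n\log m)$ mistakes, if running time is unrestricted, and a gap of $O(\sqrt n)\tau$ suffices in polynomial time. Our main result is a lower bound with the same exponent. For all $\gamma>0$ and $K$, we construct well-conditioned sign matrices, with $m$ quasi-polynomial in $n$, on which making at most $n^K$ mistakes at gap $n^{1/2-\gamma}\tau$ requires solving a testing problem that no polynomial of degree $(\log m)^{1+c}$ solves, for some $c>0$. It follows that the exponent $1/2$ is optimal for all algorithms when the locations are only assumed pseudorandom to that degree. For independent locations it is optimal for polynomial-time algorithms, conditionally on an explicit conjecture. At low corruption rates, quantile-based randomized Kaczmarz attains this exponent on the same matrices.
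\end{abstract}

\section{Introduction}
Consider the problem of recovering $\x\in\R^n$ from a matrix $A\in\R^{m\times n}$, $m\geq n\geq 2$, and measurements
\begin{equation}
    b=A\x+\eta+\xi, \label{eq:system}
\end{equation}
where the noise $\eta$ is small but dense and the corruption $\xi$ is sparse but unbounded. The randomized Kaczmarz method (RK) \cite{RK} approaches $\x$ up to an error horizon governed by the largest entry of $\eta+\xi$ \cite{needell}. Its quantile-based variant qRK \cite{HNRS,steinerberger} projects only onto equations whose residual is at most the $q$-th quantile of all residuals, and the double quantile variant dqRK \cite{dqRK} also skips the smallest residuals. Battaglia and Ma \cite{BM} bounded the horizons of both methods in terms of $\|\eta\|_\infty$ and the conditioning of $A$, with no dependence on the size of $\xi$.

Two observations in \cite{BM} lead to the present work. The first is that a quantile method is a classifier: it declares each equation admissible or not, and it makes false positives and false negatives. The second is that the guaranteed advantage over RK appears when there is a gap between the size of the noise and the size of the corruption. Together they raise the question of how large this gap must be for the two to be told apart.

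For a well-conditioned matrix with unit rows, the horizon of \cite{BM} is a ball of radius about $\sqrt n\|\eta\|_\infty$, so a gap of that order is enough. The factor $\sqrt n$ looks wasteful. It comes from a worst-case use of the Cauchy--Schwarz inequality, and one might expect it to disappear if a few equations may be misclassified. It also disappears if either kind of error is absent. Without corruption, a linear program predicts every entry of $A\x$ to within $2\|\eta\|_\infty$. Without noise, randomly located corruptions of any size can be removed efficiently under weak assumptions \cite{DPT}.

For corruptions at independent random locations, we show that the factor does disappear when running time is unrestricted. Our main result is that it persists, up to $n^{\gamma}$ for any $\gamma>0$, in the low-degree model of computation on sufficiently tall matrices. This holds even if any fixed power of $n$ mistakes is tolerated, and on matrices to which the analysis of \cite{BM} applies.

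\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $a_i$ for the $i$-th row of $A$, $\one_S$ for the indicator vector of $S$, and $\|\cdot\|$ for the Euclidean or spectral norm. For $q\in(0,1)$, let
\[
    \s_{q,\min}(A)=\min_{|I|\geq qm}\ \min_{\|x\|=1}\|A_Ix\|,
\]
where $A_I$ consists of the rows indexed by $I$. Logarithms are natural unless a base is shown.

Throughout, $\tau>0$ is a known bound with $\|\eta\|_\infty\leq\tau$, and $\supp(\xi)\subseteq C$, where $C\subseteq[m]$ is a random set drawn after $A$ is fixed. The vectors $\x$, $\eta$ and $\xi$ are otherwise arbitrary and may depend on $C$. We call $C$ \emph{independent with rate $\beta$} if it contains each index independently with probability $\beta$. If $C_0$ is such a set, we call $C$ \emph{$\Delta$-pseudorandom with rate $\beta$} if
\begin{equation}
    \E f(\one_C)\leq 2\big(\E f(\one_{C_0})^2\big)^{1/2}\quad\text{for every real polynomial $f$ of degree at most $\Delta$.} \label{eq:pseudo}
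\end{equation}
This includes every set whose indicators are $\Delta$-wise independent with mean $\beta$.

\subsection{Background}
The following is the qRK error horizon theorem of Battaglia and Ma. Their statement assumes that $\eta$ and $\xi$ have disjoint supports, and they show that this assumption can be dropped.

\begin{theorem}[{\cite{BM}}]\label{thm:BM}
Let $A$ have unit rows and full rank, let $\|\xi\|_0\leq\beta_0m$ and $\beta_0<q<1-\beta_0$, and put $r=\beta_0/(1-q-\beta_0)$. If
\[
    \rho=(q-\beta_0)\frac{\s^2_{q-\beta_0,\min}(A)}{q^2m}-\frac1q\left(\beta_0+\frac{2r\s_{\max}^2(A)}{m}+\frac{4\s_{\max}(A)\sqrt{\beta_0r}}{\sqrt m}\right)
\]
is positive, then the iterates of qRK satisfy
\[
    \E\|x_k-\x\|^2\leq(1-\rho)^k\|x_0-\x\|^2+\frac1\rho\left(2r\frac{1-q}{q}+1\right)\|\eta\|_\infty^2.
\]
\end{theorem}

Since $\rho=O(1/n)$ for fixed $q$, the radius of this horizon is at least of order $\sqrt n\|\eta\|_\infty$.

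To study what other algorithms could achieve, we use the low-degree method \cite{hopkins,KWB}. One shows that no polynomial of degree $\Delta$ in the data separates two distributions, in the sense that its means differ by much less than its standard deviation under the first. Polynomials of logarithmic degree in the input size capture spectral methods and many other efficient algorithms. A lower bound at degree $(\log m)^{1+c}$ is therefore standard evidence of hardness. It is not a proof of hardness, and the heuristic has exceptions \cite{BHJK}.

\section{Contributions}
We first give two benchmarks that hold for every matrix and every fixed corruption rate below $1/2$. With independent locations and unrestricted time, all but $O(n\log m)$ entries of $A\x$ can be predicted to within $2\tau$ (\Cref{thm:info}). In polynomial time they can be predicted to within $O(\sqrt n)\tau$, and for this $O(\log m)$-pseudorandom locations suffice (\Cref{thm:alg}). Both proofs adapt known tools.

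The main contribution is the lower bound (\Cref{thm:matrix,thm:lowdeg}). We construct a well-conditioned matrix whose column space contains, to relative accuracy $n^{-1/2+\gamma}$ in every entry, the indicator vectors of a large family of large sets of rows. A random member of this family can be added to the corrupted set without any polynomial of degree $(\log m)^{1+c}$ noticing. This makes the exponent $1/2$ optimal for pseudorandom locations unconditionally (\Cref{cor:pseudo}), and for polynomial-time algorithms under \Cref{conj} (\Cref{cor:poly}).

\Cref{sec:related} reviews related work, \Cref{sec:main} states the results and their limits, and \Cref{sec:proofs} proves the theorems. The hard instances are far too large to simulate, so we report no experiments.

\section{Related Work}\label{sec:related}
Error horizons for qRK with both noise and corruption were obtained for random matrices by Jarman and Needell \cite{JN} and for time-varying errors by Coria, Haddock and Pacheco \cite{CHP}. Identifying corruptions by thresholding the residuals of an approximate solution goes back to Haddock and Needell \cite{HN}. Shvaiko and Rebrova \cite{SR} pass the horizon by averaging repeated measurements, under a lower bound on the size of the corruptions. In their experiments, adversarial corruptions of size up to $2\sqrt n$ times the noise bound are not filtered out. These works analyze particular iterations, whereas our lower bound is not tied to one.

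The model of bounded adversarial noise with randomly located outliers was studied for univariate polynomial fitting by Arora and Khot \cite{AK}. Kane, Karmalkar and Price \cite{KKP} attain uniform error $(2+\epsilon)\tau$ for that problem in polynomial time, at any outlier rate below $1/2$. Our lower bound is evidence that nothing similar is possible for general matrices. For arbitrary designs, Diakonikolas, Park and Tzamos \cite{DPT} treat the noiseless case, and Chen, Koehler, Moitra and Yau \cite{CKMY} bound the mean squared prediction error. The semidefinite program in \Cref{thm:alg} is a version of the spectrally constrained relaxation of \cite{CKMY}, combined with the row reweighting of Cohen et al.\ \cite{CLMMPS}.

Computational barriers are known for halfspaces with Massart noise \cite{DK} and for the Euclidean error of Gaussian regression with contaminated responses \cite{DGKLP,DGKPX}. The usual technique hides one direction in Gaussian data \cite{DKS}. For our question, that technique meets an obstacle at gap $n^{1/4}$. Informally, two unit rows with component $L/\sqrt n$ along the hidden direction have inner product about $L^2/n$, which stands out from the random fluctuations of size $n^{-1/2}$ once $L\gg n^{1/4}$.

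Our construction is algebraic instead. The rows are indexed as in the subspace tables of low-degree testing \cite{RS}. Unwanted correlations are removed by a signed combination of kernels with different decay rates, a device used by M\'ela \cite{mela} for nearly idempotent measures. To apply it we count the large linear subspaces of a hypersurface; see \cite{KP} for related structural results.

\section{Main results}\label{sec:main}
We say that $\hat x$ has \emph{row-wise horizon $L\tau$ with $t$ exceptions} if
\[
    |\ip{a_i}{\hat x-\x}|\leq L\tau\quad\text{for all but at most $t$ indices $i$.}
\]
We say that \eqref{eq:system} has \emph{gap} $\Gamma\tau$ if $|\xi_i|>\Gamma\tau$ whenever $\xi_i\neq0$. A classifier declares each equation admissible or not. As in \cite{BM}, $\FP$ counts the admitted equations with $\xi_i\neq0$, and $\FN$ counts the rejected equations with $\xi_i=0$.

A row-wise horizon yields a classifier, which admits equation $i$ when $|\ip{a_i}{\hat x}-b_i|\leq(L+1)\tau$. By the triangle inequality,
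\begin{equation}
    \text{horizon $L\tau$ with $t$ exceptions, and gap $2(L+1)\tau$}\quad\Longrightarrow\quad\FP+\FN\leq t. \label{eq:classify}
\end{equation}
We prove the upper bounds for horizons and the lower bounds for classification, so each applies to both tasks.

\subsection{Row-wise Error Horizons for Arbitrary Matrices}
For $\beta\in(0,1/2)$, set
\[
    \Delta_0=4\lceil\log_2m\rceil\qquad\text{and}\qquad t_0=\frac{256\,n\Delta_0}{(1-2\beta)^2}.
\]

\begin{theorem}[Unrestricted Horizon]\label{thm:info}
Let $A$ be any matrix and let $C$ be independent with rate $\beta<1/2$. There is an estimator that, with probability at least $1-1/m$, has row-wise horizon $2\tau$ with $t_0$ exceptions.
\end{theorem}

\begin{theorem}[Polynomial-Time Horizon]\label{thm:alg}
Let $A$ be any matrix and let $C$ be $\Delta_0$-pseudorandom with rate $\beta<1/2$. Given rational $A,b,\tau,\beta$ and a positive bound $R\geq\|\x\|$, one can compute in polynomial time a vector that, with probability at least $1-1/m$, has row-wise horizon $6\tau\sqrt{n/(1-2\beta)}$ with $t_0$ exceptions.
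\end{theorem}

By \eqref{eq:classify}, for fixed $\beta$ these estimators make $O(n\log m)$ mistakes at gaps $6\tau$ and $O(\sqrt n)\tau$, respectively.

\subsection{The Lower Bound}
Let $p$ be a prime and let $d\geq3$ and $1\leq D<p$ be integers. A \emph{form} is a homogeneous polynomial of degree $D$ over $\F_p$, possibly zero, and a \emph{hyperplane} is a linear subspace of codimension one. Let
\[
    \Omega=\{(H,g): H\text{ a hyperplane of }\F_p^d,\ g\text{ a form on }H\}.
\]
Each form $z$ on $\F_p^d$ has a \emph{table}
\[
    T_z=\{(H,z|_H):H\text{ a hyperplane of }\F_p^d\}\subseteq\Omega .
\]

Now fix $\gamma\in(0,1/2)$ and an integer $K\geq2$, and define the constants
\[
    J=\lceil3/\gamma\rceil,\qquad s=2(J^2+1),\qquad d=(K+1)Js+1.
\]
Asymptotic statements refer to $p\to\infty$, and implied constants may depend on $\gamma$ and $K$ unless called absolute. We take
\begin{equation}
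    6d\leq D\leq\log^2p,\qquad n=p^{Js},\qquad m=(n+1)|\Omega|,\qquad\tau=\lceil\log^dp\rceil, \label{eq:params}
\end{equation}
and identify $\Omega$ with the first $|\Omega|$ elements of $[m]$. Every table satisfies $n^{K+1}=p^{d-1}\leq|T_z|\leq p^d$.

\begin{theorem}[Hard Matrices]\label{thm:matrix}
Assume \eqref{eq:params} with $p$ sufficiently large. There are a matrix $A\in\{\pm n^{-1/2}\}^{m\times n}$ and a number $h>n^{1/2-\gamma}\tau$ with the following properties.
\begin{enumerate}
    \item[(i)] For every form $z$ on $\F_p^d$ there is $x(z)\in\{\pm1\}^n$ such that $\|Ax(z)-h\one_{T_z}\|_\infty\leq\tau$.
    \item[(ii)] $\s_{\max}^2(A)\leq3m/n$ and $\s_{3/4,\min}^2(A)\geq m/(400n)$.
\end{enumerate}
A randomized algorithm outputs such $A$ and $h$ in time polynomial in $m$, with probability $1-o(1)$.
\end{theorem}

Let $C$ be independent with rate $\beta$, and let $z$ be a uniformly random form on $\F_p^d$, independent of $C$. The matrix $A$ supports the two systems
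\begin{align}
    b^{(0)}&=h\one_C, & \x&=0, & \eta&=0, & \xi&=h\one_C, \label{eq:null}\\
    b^{(1)}&=h\one_{C\cup T_z}, & \x&=x(z), & \eta&=h\one_{T_z}-Ax(z), & \xi&=h\one_{C\setminus T_z}. \label{eq:planted}
\end{align}
Both have $\|\eta\|_\infty\leq\tau$, $\supp(\xi)\subseteq C$ and gap $n^{1/2-\gamma}\tau$. In the first, every nonzero measurement is corrupt. In the second, at least $n^{K+1}$ of them are not. A classifier with $\FP+\FN\leq n^K$ therefore tells the two systems apart: it admits more than $n^K$ nonzero measurements exactly in the second case.

\begin{theorem}[Low-Degree Lower Bound]\label{thm:lowdeg}
Assume \eqref{eq:params}, let $n^{-2}\leq\beta<1/2$, and put $\Delta=\big\lfloor\frac1{3d}\binom{D+d-1}{d-1}\big\rfloor$. Every polynomial $f$ of degree at most $\Delta$, whose coefficients may depend on $A$ in any way, satisfies
\[
    \big|\E f(b^{(1)})-\E f(b^{(0)})\big|\leq\frac1n\sqrt{\Var f(b^{(0)})}.
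\]
Moreover $\Delta\geq D\log m/(12d^2\log p)$. For $D=\lfloor\log^2p\rfloor$ we have $m\leq\exp((\log n)^{O(1)})$ and, for large $p$, $\Delta\geq(\log m)^{1+c}$ with $c=c(\gamma,K)>0$.
\end{theorem}

The first consequence needs no assumption about computation.

\begin{corollary}\label{cor:pseudo}
Let $A$ be as in \Cref{thm:matrix} with $D=\lfloor\log^2p\rfloor$, and let $n^{-2}\leq\beta<1/2$. For every classifier, of any running time, there is a random system with matrix $A$, gap $n^{1/2-\gamma}\tau$ and $(\log m)^{1+c}$-pseudorandom locations of rate $\beta$, on which $\FP+\FN>n^K$ with probability at least $1/2$.
\end{corollary}
\begin{proof}
By \Cref{thm:lowdeg}, the set $C\cup T_z$ is $\Delta$-pseudorandom. So besides \eqref{eq:planted}, the vector $b^{(1)}$ has the permitted explanation $\x=0$, $\eta=0$, $\xi=b^{(1)}$. The two explanations disagree about every equation in $T_z$. The numbers of mistakes under them thus sum to at least $n^{K+1}>2n^K$, and one of the two exceeds $n^K$ with probability at least $1/2$.
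\end{proof}

For fixed $\beta$ and large $p$ we have $(\log m)^{1+c}\geq\Delta_0$ and $t_0\leq n^K$. Hence \Cref{thm:alg} succeeds on the same class of systems at gap $O(\sqrt n)\tau$, and the exponent $1/2$ is exact for this class.

\subsubsection{Comparison to the qRK error horizon}
The hard matrices are ones on which the existing theory of qRK works as intended.

\begin{corollary}\label{cor:qrk}
Let $A$ be as in \Cref{thm:matrix}, let $C$ be independent with rate $n^{-2}$, and let $p$ be large. Run qRK with $q=0.8$ on any system \eqref{eq:system} for $O(n\log(2+\|x_0-\x\|/\tau))$ iterations. With probability at least $0.9$, the last iterate has row-wise horizon $c_1\sqrt n\,\tau$ with no exceptions, where $c_1$ is an absolute constant.
\end{corollary}
\begin{proof}
With probability $1-o(1)$ we have $|C|\leq\beta_0m$ for $\beta_0=2n^{-2}$. Property (ii) gives $\rho\geq1/(400n)-O(n^{-2})\geq1/(500n)$ in \Cref{thm:BM}. After the stated number of iterations, $\E\|x_k-\x\|^2$ is at most an absolute constant times $n\tau^2$. Now apply Markov's inequality and $\|a_i\|=1$.
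\end{proof}

At this corruption rate, qRK thus makes no mistakes at gap $O(\sqrt n)\tau$, while the lower bound applies at gap $n^{1/2-\gamma}\tau$ even with $n^K$ mistakes allowed.

\subsection{Consequences for Polynomial-Time Algorithms}
The \emph{planted table problem} is to decide whether a given subset of $\Omega$ was drawn as $C$ or as $C\cup T_z$, where $C\subseteq\Omega$ is independent with rate $\beta$ and $z$ is uniform. It is a planted constraint satisfaction problem with one random constraint per hyperplane, similar in form to the constructions of Nisan and Wigderson \cite{NW} and Goldreich \cite{goldreich}. Exhaustive search over $z$ takes time $|\Omega|^{\Theta(D)}$.

\begin{conjecture}\label{conj}
Fix $d\geq3$, and let $D=\lfloor\log^2p\rfloor$ and $p^{-d}\leq\beta<1/2$, with $\beta$ rational of polynomial bit length. No randomized algorithm running in time polynomial in $|\Omega|$ solves the planted table problem, with probability at least $0.6$ under each hypothesis, for all large $p$.
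\end{conjecture}

\begin{corollary}\label{cor:poly}
Assume \Cref{conj}, and let $D=\lfloor\log^2p\rfloor$ and $n^{-2}\leq\beta<1/2$. Consider systems with a matrix as in \Cref{thm:matrix}, independent locations of rate $\beta$ and gap $n^{1/2-\gamma}\tau$. No polynomial-time algorithm achieves $\FP+\FN\leq n^K$ with probability $2/3$ on all such systems.
\end{corollary}
\begin{proof}
Given a subset of $\Omega$, add each index of $[m]\setminus\Omega$ independently with probability $\beta$. Sample $A$ and $h$, and let $b$ be $h$ times the indicator of the resulting set. This produces \eqref{eq:null} or \eqref{eq:planted}, with $\|\x\|\leq\sqrt n$. Answer ``planted'' if the algorithm admits more than $n^K$ nonzero measurements. This is correct with probability $2/3-o(1)$ under each hypothesis.
\end{proof}

These results have three limits. \Cref{conj} is introduced here and is not derived from a standard assumption; the evidence for it is \Cref{thm:lowdeg}. A degree above $\log m$ requires $m$ to be superpolynomial in $n$: constant $D$ gives $m=n^{O(1)}$ but only constant $\Delta$, and we do not determine the best exponent when $m$ is a fixed power of $n$. Finally, the lower bound concerns row-wise error and classification, not the Euclidean error $\|\hat x-\x\|$.

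\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Unrestricted Horizon Bound (\Cref{thm:info})}
Let $\mathcal S$ consist of the sets $\{i:|\ip{a_i}{y}|>2\tau\}$, $y\in\R^n$, that have at least $t_0$ elements. Each is determined by which of $2m$ affine functions on $\R^n$ are positive at $y$. No $n+1$ such functions realize all patterns, so the Sauer--Shelah lemma gives $|\mathcal S|\leq(2m+1)^n\leq m^{3n}$.

By Hoeffding's inequality, a fixed $S\in\mathcal S$ has $|S\cap C|\geq|S|/2$ with probability at most $\exp(-t_0(1-2\beta)^2/2)\leq m^{-512n}$. So with probability at least $1-1/m$, the set $C$ contains less than half of every $S\in\mathcal S$.

Call $x$ \emph{plausible} if, for every $S\in\mathcal S$, more than half of the $i\in S$ satisfy $|\ip{a_i}{x}-b_i|\leq\tau$. On the event above, $\x$ is plausible. Let $\hat x$ be any plausible vector and let $S=\{i:|\ip{a_i}{\hat x-\x}|>2\tau\}$. If $|S|\geq t_0$, then $S\in\mathcal S$, and some $i\in S$ has residual at most $\tau$ at both $\hat x$ and $\x$. This contradicts the definition of $S$. \qed

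\subsection{Proof of the Polynomial-Time Horizon Bound (\Cref{thm:alg})}
For this section, put
\[
    \epsilon=\frac{1-2\beta}{4},\qquad\theta=\beta+\epsilon,\qquad\alpha=\frac{\epsilon^2}{4\Delta_0},\qquad\lambda=\frac{\tau^2}{R^2},
\]
so that $t_0=4n/\alpha$ and $1-2\theta=(1-2\beta)/2$. The first step reweights the rows so that $C$ carries less than half of the energy in every direction.

\begin{lemma}\label{lem:weights}
Let $I\subseteq[m]$ with $|I|>t_0$. Without using $b$, one can compute in polynomial time weights $w_i\in(0,1]$, $i\in I$, such that $M=\lambda\,\mathrm{Id}+\sum_{i\in I}w_ia_ia_i^\top$ has the following properties.
\begin{enumerate}
    \item[(a)] At least half of the $i\in I$ satisfy $a_i^\top M^{-1}a_i\leq2n/|I|$.
    \item[(b)] With probability at least $1-2nm^{-4}$, we have $\sum_{i\in I\cap C}w_ia_ia_i^\top\preceq\theta M$.
\end{enumerate}
\end{lemma}
\begin{proof}
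Start from $w_i=1$ and write $\ell_i=w_ia_i^\top M^{-1}a_i$. While some $\ell_i$ exceeds $\alpha$, halve $w_i$. Since $\ell_i\leq w_i\|a_i\|^2/\lambda$, this stops after polynomially many steps.

Halving a weight increases $M^{-1}$, so every row whose weight was changed ends with $\ell_i>\alpha/2$. Because $\sum_i\ell_i\leq n$, at least half of the rows have $\ell_i\leq2n/|I|<\alpha/2$. These rows have $w_i=1$, which proves (a).

For (b), let $B_i=w_iM^{-1/2}a_ia_i^\top M^{-1/2}$. Then $\sum_iB_i\preceq\mathrm{Id}$ and $\sum_iB_i^2\preceq\alpha\,\mathrm{Id}$. Put $Y(C)=\sum_{i\in I}(\one_{i\in C}-\beta)B_i$. It suffices to show $\|Y(C)\|\leq\epsilon$.

The matrix Khintchine inequality (see \cite{tropp}) states that $\E\tr(\sum_i\pm B_i)^{2j}\leq n(2j-1)!!\,\|\sum_iB_i^2\|^j$ for symmetric $n\times n$ matrices and independent fair signs. Let $C_0$ be independent with rate $\beta$. Symmetrizing with an independent copy of $C_0$ and using $(2j-1)!!\leq j^j$ gives $\E\tr Y(C_0)^{2\Delta_0}\leq n(\Delta_0\alpha)^{\Delta_0}$.

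Apply \eqref{eq:pseudo} to $f=\tr Y^{\Delta_0}$, which satisfies $f^2\leq n\tr Y^{2\Delta_0}$. As $\Delta_0$ is even,
\[
    \PP(\|Y(C)\|>\epsilon)\leq\epsilon^{-\Delta_0}\,\E\tr Y(C)^{\Delta_0}\leq2n\left(\frac{\Delta_0\alpha}{\epsilon^2}\right)^{\Delta_0/2}=2n\,2^{-\Delta_0}\leq2nm^{-4}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{thm:alg}]
Apply \Cref{lem:weights} to $I=[m]$, remove the rows satisfying (a), and repeat on the remaining rows until at most $t_0$ are left. This gives at most $m$ triples $(I,w,M)$, none depending on $C$. With probability at least $1-1/m$, property (b) holds for all of them. Assume that it does.

The variables of the program are symmetric matrices $Z=\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}$ and $Z_1,\dots,Z_m$ of order $n+1$. For $u\in\R$ and $y\in\R^n$, write
\[
    v_i(u)=(-u,a_i)\in\R^{n+1},\qquad E(y)=X-xy^\top-yx^\top+yy^\top .
\]
We require $\tr X\leq R^2$ and $0\preceq Z_i\preceq Z$ for all $i$, together with
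\begin{align}
    v_i(b_i)^\top(Z-Z_i)\,v_i(b_i)&\leq\tau^2&&\text{for all }i\in[m], \label{eq:sdp1}\\
    \sum_{i\in I}w_i\,v_i(\ip{a_i}{y})^\top Z_i\,v_i(\ip{a_i}{y})&\leq\theta\tr(ME(y))&&\text{for all }y\in\R^n\text{ and all triples}. \label{eq:sdp2}
\end{align}
Condition \eqref{eq:sdp2} says that a quadratic polynomial in $y$, with coefficients affine in the variables, is nonnegative. It is therefore one linear matrix inequality for each triple. By (b), the program is feasible: take $Z=(1,\x)(1,\x)^\top$, with $Z_i=Z$ for $i\in C$ and $Z_i=0$ otherwise.

Take any feasible point, and let $E=E(\x)$ and $v_i=v_i(\ip{a_i}{\x})$. Then $E\succeq(x-\x)(x-\x)^\top$, $\tr E\leq4R^2$, and $v_i^\top Zv_i=a_i^\top Ea_i$.

For $i\notin C$ we have $v_i=v_i(b_i)+\eta_i(1,0)$. The triangle inequality for the seminorm defined by $Z-Z_i$, with \eqref{eq:sdp1}, gives $v_i^\top(Z-Z_i)v_i\leq4\tau^2$. Hence for each triple,
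\begin{align*}
    \tr(ME)&\leq\lambda\tr E+\sum_{i\in I\cap C}w_ia_i^\top Ea_i+\sum_{i\in I\setminus C}w_i\big(v_i^\top Z_iv_i+4\tau^2\big)\\
    &\leq4\tau^2+\theta\tr(ME)+\theta\tr(ME)+4|I|\tau^2,
\end{align*}
by (b) and \eqref{eq:sdp2}. Thus $\tr(ME)\leq16|I|\tau^2/(1-2\beta)$. Every row removed at this stage satisfies
\[
    \ip{a_i}{x-\x}^2\leq(a_i^\top M^{-1}a_i)\tr(ME)\leq\frac{32\,n\tau^2}{1-2\beta}.
\]

The feasible set is explicitly bounded, so the ellipsoid method \cite{GLS} finds in polynomial time a point that satisfies all constraints up to an exponentially small error. The estimates above amplify this error by a factor at most exponential in the input length. Replacing $32$ by $36$ absorbs it.
\end{proof}

\subsection{Construction of the Hard Matrices (\Cref{thm:matrix})}
Each column of $A$ will test whether $g$ and $z$ agree on a random subspace. For a form $F$ on a hyperplane $H$, define
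\[
    P_\ell(F)=\PP\big(F\text{ vanishes on the span of $\ell$ independent uniform vectors of }H\big).
\]
Using one value of $\ell$ would give the row $(H,g)$ a signal $\sqrt n\,p^{-\ell}P_\ell(g-z|_H)$. This is not enough. A nonzero $F$ with a linear factor has $P_\ell(F)\geq p^{-\ell}$, so the gap would be at most about $\min\{p^\ell,\sqrt n\,p^{-\ell}\}\leq n^{1/4}$.

We show that for \emph{every} nonzero $F$, the function $\ell\mapsto P_\ell(F)$ is close to a combination of the same few geometric sequences (\Cref{lem:expansion}). A signed combination of consecutive values of $\ell$ then cancels all of them at once.

Fix a hyperplane $H$ and a nonzero form $F$ on it. Codimensions are taken in $H$, and $p$ is large. Since $D<p$, a polynomial of degree at most $D$ vanishes at all points of a subspace only if its restriction is the zero polynomial. Fix a basis of each subspace $V\subseteq H$. For a multi-index $\nu$ with $|\nu|<D$ and a point $w\in V$, define
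\[
    V[\nu,w]=\text{the kernel of the differential of }\partial^\nu(F|_V)\text{ at }w .
\]

\begin{lemma}\label{lem:descent}
Let $W\subseteq V\subseteq H$ be subspaces with $F|_W=0$ and $F|_V\neq0$. There are $\nu$ and a nonzero polynomial $G$ on $W$ of degree less than $D$ such that $V[\nu,w]$ is a hyperplane of $V$ containing $W$ whenever $w\in W$ and $G(w)\neq0$.
\end{lemma}
\begin{proof}
Since $p>D$, some derivative of $F|_V$ of order $D$ is a nonzero constant. Choose a derivative of least order that does not vanish identically on $W$. Its order is positive, so it equals $\partial_j\partial^\nu(F|_V)$ for some $j$ and $\nu$. Let $G$ be its restriction to $W$.

By minimality, $\partial^\nu(F|_V)$ restricts to the zero polynomial on $W$. Its differential at any $w\in W$ therefore annihilates $W$. That differential is nonzero when $G(w)\neq0$.
\end{proof}

We say that $(\nu_1,w_1),\dots,(\nu_c,w_c)$ \emph{produces} $V_c$ if, starting from $V_0=H$, each $w_i$ lies in $V_{i-1}$ and $V_i=V_{i-1}[\nu_i,w_i]$ has codimension $i$. There are at most $(D+1)^d$ choices for each $\nu_i$. Let $\mathcal V$ be the set of maximal subspaces on which $F$ vanishes that have codimension at most $J$. The next lemma shows that $\mathcal V$ is small and accounts for $P_\ell(F)$ up to a negligible error.

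\begin{lemma}\label{lem:cover}
We have $|\mathcal V|\leq p^{s/2}$. Moreover, let $s\leq\ell<s+J$, and let $W$ be the span of independent uniform vectors $u_1,\dots,u_\ell\in H$. Then
\[
    \PP\big(F|_W=0\text{ and $W$ lies in no member of }\mathcal V\big)\leq p^{-Js/2}.
\]
\end{lemma}
\begin{proof}
Let $V^\ast\in\mathcal V$ have codimension $c$. By maximality, $F$ is nonzero on every strictly larger subspace. So \Cref{lem:descent} with $W=V^\ast$ can be applied $c$ times starting from $H$, and it produces $V^\ast$. By the Schwartz--Zippel lemma, at each step at least half of the points of $V^\ast$ may serve as $w_i$.

Thus at least $2^{-c}p^{-c^2}|H|^c$ tuples $(w_1,\dots,w_c)\in H^c$ produce $V^\ast$ for some choice of multi-indices. Each tuple produces at most $(D+1)^{dc}$ subspaces. As $D\leq\log^2p$,
\[
    |\mathcal V|\leq\sum_{c=1}^J\big(2(D+1)^d\big)^cp^{c^2}\leq p^{J^2+1}=p^{s/2}.
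\]

Now suppose that $F|_W=0$ and that $W$ lies in no member of $\mathcal V$. Then $F$ is nonzero on every subspace of codimension at most $J$ containing $W$. So \Cref{lem:descent} can be applied $J$ times, and it produces a subspace $V_J\supseteq W$ of codimension $J$. A nonzero polynomial of degree less than $D$ cannot vanish on the grid $\{0,\dots,D\}^\ell$. We may therefore take $w_i=\sum_j\Lambda_{ij}u_j$ for some $\Lambda\in\{0,\dots,D\}^{J\times\ell}$.

Fix $\Lambda$ and $\nu_1,\dots,\nu_J$. Extend a basis of the row space of $\Lambda$ to a basis of $\F_p^\ell$. The added vectors give at least $\ell-J$ linear combinations of the $u_j$ that are uniform in $H$, independent of each other, and independent of $(w_1,\dots,w_J)$. The $w_i$ determine $V_J$, if they produce a subspace at all. Given the $w_i$, these combinations all lie in $V_J$ with probability at most $p^{-J(\ell-J)}$.

A union bound over $\Lambda$ and the $\nu_i$ bounds the probability in the statement by
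\[
    (D+1)^{(d+\ell)J}p^{J^2-J\ell}\leq p^{J^2+1-Js}=p^{s/2-Js}\leq p^{-Js/2}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:expansion}
For every nonzero form $F$ on $H$ there are integers $\mu_1,\dots,\mu_{J-1}$ such that
\[
    \Big|P_\ell(F)-\sum_{c=1}^{J-1}\mu_cp^{-c\ell}\Big|\leq3p^{-Js/2}\qquad\text{for all }s\leq\ell<s+J.
\]
\end{lemma}
\begin{proof}
List the members of $\mathcal V$ as $U_1,U_2,\dots$. The span $W$ lies in a given subspace of codimension $c$ with probability $p^{-c\ell}$. By inclusion--exclusion,
\[
    \PP(W\text{ lies in a member of }\mathcal V)=\sum_{c\geq1}\mu_cp^{-c\ell},\qquad\mu_c=\sum_{S:\ \codim\bigcap_{i\in S}U_i=c}(-1)^{|S|+1}.
\]
The integers $\mu_c$ do not depend on $\ell$.

We bound them by Whitney's cancellation argument \cite{whitney}. Call an index $j$ \emph{redundant} for $S$ if $U_j\supseteq\bigcap_{i\in S,\,i>j}U_i$, where an empty intersection is $H$. Adding or removing a redundant index changes none of these partial intersections, nor the full intersection. So toggling the smallest redundant index cancels, in pairs, all sets $S$ that have one.

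In each remaining set, every element raises the codimension, so $1\leq|S|\leq c$. Hence $|\mu_c|\leq|\mathcal V|^c\leq p^{cs/2}$. The terms with $c\geq J$ contribute at most $\sum_{c\geq J}p^{-cs/2}\leq2p^{-Js/2}$. Adding the error from \Cref{lem:cover} completes the proof.
\end{proof}

\begin{proof}[Proof of \Cref{thm:matrix}]
\emph{The signed combination.} Let
\[
    \Phi(y)=\prod_{c=1}^{J-1}(y-p^{-c})=\sum_{j=0}^{J-1}\phi_jy^j,\qquad\Sigma=\sum_{j=0}^{J-1}|\phi_j|\,p^j .
\]
For large $p$ we have $\sum_j|\phi_j|\leq2$, $\Phi(1)\geq1/2$ and $1\leq\Sigma\leq2p^{J-1}$. For $1\leq c<J$ we have $\sum_j\phi_jp^{-c(s+j)}=p^{-cs}\Phi(p^{-c})=0$. Since $p^{-Js/2}=n^{-1/2}$, \Cref{lem:expansion} gives
\begin{equation}
    \Big|\sum_j\phi_jP_{s+j}(F)\Big|\leq\frac{6}{\sqrt n}\quad\text{if }F\neq0,\qquad\text{whereas}\qquad\sum_j\phi_jP_{s+j}(0)=\Phi(1). \label{eq:filter}
\end{equation}

\emph{The columns.} Generate the $n$ columns of $\sqrt nA$, and the corresponding coordinates of all the vectors $x(z)$, independently as follows.
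\begin{enumerate}
    \item Choose $j\in\{0,\dots,J-1\}$ with probability $|\phi_j|p^j/\Sigma$.
    \item Let $W$ be the span of $s+j$ independent uniform vectors of $\F_p^d$. Let $\chi$ assign an independent fair sign to each form on $W$.
    \item In each row $(H,g)\in\Omega$ with $W\subseteq H$, put $\chi(g|_W)$. In every other row, put an independent fair sign.
    \item Set this coordinate of $x(z)$ to $\operatorname{sign}(\phi_j)\,\chi(z|_W)$.
\end{enumerate}
Since $\dim W<d$, there are at most $m$ forms on $W$. Thus $A$ is sampled in time polynomial in $m$.

\emph{Property (i).} Fix $z$ and a row $i=(H,g)$. Given $j$, we have $W\subseteq H$ with probability $p^{-(s+j)}$, and on this event the spanning vectors are independent and uniform in $H$. Given such a $W$, the mean of $\chi(g|_W)\chi(z|_W)$ is $1$ if $g-z|_H$ vanishes on $W$ and $0$ otherwise. So $\sqrt n\ip{a_i}{x(z)}$ is a sum of $n$ independent signs, each with mean
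\[
    \frac{p^{-s}}{\Sigma}\sum_j\phi_jP_{s+j}(g-z|_H).
\]
For $i\notin\Omega$ it is a sum of $n$ independent fair signs.

Set $h=\sqrt n\,p^{-s}\Phi(1)/\Sigma$. By \eqref{eq:filter}, $\E\ip{a_i}{x(z)}=h$ for $i\in T_z$, and $|\E\ip{a_i}{x(z)}|\leq6p^{-s}\leq1$ for $i\notin T_z$. By Hoeffding's inequality, $\ip{a_i}{x(z)}$ differs from its mean by more than $\tau-1$ with probability at most $2\exp(-(\tau-1)^2/2)$.

The logarithm of the number of pairs $(i,z)$ is $O(D^{d-1}\log p)=O(\log^{2d-1}p)=o(\tau^2)$. Hence (i) holds for all $z$ simultaneously with probability $1-o(1)$. Also, since $\tau$ is polylogarithmic in $n$,
\[
    h\geq\sqrt n\,p^{-s-J}\geq\sqrt n\,p^{-2s}=n^{1/2-2/J}\geq n^{1/2-2\gamma/3}>n^{1/2-\gamma}\tau .
\]

\emph{Property (ii).} The last $n|\Omega|$ rows are independent uniform sign vectors divided by $\sqrt n$, and their number is at least $n^2$. By the standard singular value bound for tall sub-Gaussian matrices \cite{vershynin}, this block has squared norm at most $2|\Omega|$ with probability $1-o(1)$. The first $|\Omega|$ rows are unit vectors. So $\s_{\max}^2(A)\leq3|\Omega|\leq3m/n$.

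Let $y$ be a unit vector and let $a$ be one of the last rows. The variable $\sqrt n\ip{a}{y}$ has variance $1$ and fourth moment at most $3$. The Paley--Zygmund inequality gives
\[
    \PP\left(\ip{a}{y}^2\geq\frac1{16n}\right)\geq\frac{(15/16)^2}{3}>0.292.
\]
These events form a class of VC dimension $O(n)$. By uniform convergence \cite{vershynin}, with probability $1-o(1)$, for every unit $y$ at least $0.29m$ rows satisfy this inequality. Any $0.75m$ rows include at least $0.04m$ of them. Hence $\s^2_{3/4,\min}(A)\geq0.04m/(16n)=m/(400n)$.
\end{proof}

\subsection{Proof of the Low-Degree Lower Bound (\Cref{thm:lowdeg})}
For $j\geq0$, let $N(j)=\binom{j+d-1}{d-1}$ be the dimension of the space of homogeneous polynomials of degree $j$ on $\F_p^d$. Put $N(j)=0$ for $j<0$ and $N=N(D)$, so that $\Delta=\lfloor N/(3d)\rfloor$.

\begin{lemma}\label{lem:rank}
Let $H_1,\dots,H_j$ be distinct hyperplanes with $1\leq j\leq\Delta$. The linear map $z\mapsto(z|_{H_1},\dots,z|_{H_j})$ has rank at least $3dj$.
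\end{lemma}
\begin{proof}
The kernel consists of the forms divisible by the product of the $j$ linear functions defining the hyperplanes. The rank is therefore $N-N(D-j)$. If $j>D$, this equals $N\geq3dj$.

Suppose $j\leq D$. The ratio $N(i)/(i+1)=(i+2)\cdots(i+d-1)/(d-1)!$ is increasing in $i$ and is at least $(i+2)/2$. Hence $N(D-j)\leq\frac{D+1-j}{D+1}N$. The rank is then at least $jN/(D+1)\geq j(D+2)/2\geq3dj$, because $D\geq6d$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lowdeg}]
For $S\subseteq[m]$, let
\[
    \psi_S(b)=\prod_{i\in S}\frac{b_i/h-\beta}{\sqrt{\beta(1-\beta)}} .
\]
Under the law of $b^{(0)}$, the $\psi_S$ with $|S|\leq\Delta$ form an orthonormal basis of the polynomials of degree at most $\Delta$ on $\{0,h\}^m$. Given $z$, the coordinates of $b^{(1)}$ are independent, and the factors with $i\notin T_z$ have mean zero. Thus
\[
    \E\psi_S(b^{(1)})=\PP(S\subseteq T_z)\left(\frac{1-\beta}{\beta}\right)^{|S|/2}.
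\]

This vanishes unless the elements of $S$ lie in $\Omega$ and have distinct hyperplanes. Fix $j$ distinct hyperplanes, and let $\varrho$ be the rank in \Cref{lem:rank}. Exactly $p^\varrho$ sets $S$ with these hyperplanes lie in some table, and each lies in $T_z$ with probability $p^{-\varrho}$. Their squared probabilities sum to $p^{-\varrho}\leq p^{-3dj}$.

There are at most $p^{dj}$ choices of the hyperplanes, and $1/\beta\leq n^2\leq p^d$. Therefore
\[
    \sum_{1\leq|S|\leq\Delta}\big(\E\psi_S(b^{(1)})\big)^2\leq\sum_{j\geq1}p^{dj}\,p^{dj}\,p^{-3dj}\leq2p^{-d}\leq n^{-2}.
\]
Expanding $f$ in this basis and applying the Cauchy--Schwarz inequality proves the first claim.

It remains to compare $\Delta$ with $m$. The forms on a hyperplane make up a space of dimension $N'=\binom{D+d-2}{d-2}>D\geq6d$, and $N=N'(D+d-1)/(d-1)\geq N'D/d$. Since $m\leq(n+1)p^dp^{N'}\leq p^{2d+N'}$, we have $\log m\leq2N'\log p$. Hence
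\[
    \Delta\geq\frac{N}{6d}\geq\frac{D\log m}{12d^2\log p}.
\]
For $D=\lfloor\log^2p\rfloor$, this is at least a constant times $\log m\log p$, while $\log m=O(\log^{2d-3}p)$. The last claims follow with $c=1/(2d)$.
\end{proof}

\end{document}
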